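# APPROXIMATION OF BOUNDARY CONTROL PROBLEMS BY POLYGONS WITH FREE VERTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neumann and Dirichlet control problems for a semilinear elliptic equation in a smooth convex plane domain $\Omega$ of positive curvature. We ask how accurately they can be reproduced on a polygon with $n$ freely placed vertices. The answer depends on the Tikhonov parameter used on the polygon, which we write as $N(1+\lambda n^{-2})$, where $N$ is the original one. Assume that the controls are unconstrained and the data are supported inside $\Omega$. If $\lambda<\pi^2/6$ and $\partial\Omega$ is analytic, the worst case error over a family of linear-quadratic problems is at least $cn^{-2}$ on every polygon containing the support of the data. If $\lambda>\pi^2/6$, there are convex polygons, independent of the data, on which local solutions satisfying the second order sufficient condition are approximated with error $O(e^{-cn})$. For the Neumann problem with smooth data up to the boundary and finite, suitably rescaled control bounds, the same polygons give the order $5/2$.

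**Key words.** boundary control, curved domains, polygonal approximation, order barrier, exponential convergence, Schwarz–Christoffel maps

**AMS subject classifications.** 49J20, 35J65, 30C30

## 1. Introduction.

Consider a control problem in a convex domain $\Omega\subset\mathbb R^2$. The control $u$ is the Neumann or Dirichlet datum on $\Gamma=\partial\Omega$, and the cost contains the term $\frac N2\int_\Gamma u^2\,d\sigma$. Casas and Sokolowski [6] posed the same problem on an inscribed polygon with sides of length at most $h$. They proved that the optimal controls change by $O(h^{5/3})$ in the Neumann case and by $O(h)$ in the Dirichlet case. Casas, Günther, and Mateos [5] showed that the second estimate is sharp, although finite element solutions on special meshes attain the order $h^{3/2}$ [7].

In these works the vertices lie on $\Gamma$ and $N$ is left unchanged. Neither choice is forced. Our question is what can be achieved with the best polygon having $n$ sides and the best constant $N_n$ in place of $N$. We write
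$$N_n=\gamma_nN,\qquad \gamma_n=1+\lambda n^{-2}.$$
There is a threshold at $\lambda=\pi^2/6$. It is the same for both boundary conditions and for all analytic convex curves of positive curvature.

In section 3 we prove, for such curves, that second order is a barrier when $\lambda<\pi^2/6$, and in particular when $N$ is unchanged. The lower bound concerns the worst case error of the optimal states, or of the optimal values, over a family of unconstrained linear-quadratic problems with interior data. It covers nonconvex polygons too.

In sections 4 and 5 we prove that, for $\lambda>\pi^2/6$, suitable convex polygons are exponentially accurate. Here $\Gamma$ need only be smooth with positive curvature, and the equation may be semilinear. The controls are unconstrained, the data are supported in a compact subset of $\Omega$, and a second order condition is assumed for local solutions. The polygons depend only on $\Omega$, $\lambda$, $n$, and the type of boundary condition. In section 6 we show that they give the order $5/2$ for the constrained Neumann problem of [6] with smooth data.

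The threshold has a geometric explanation. The normal of a polygon takes at most $n$ values, so its mean square deviation from the normal of $\Gamma$, averaged over the normal angle, is at least $(2\pi/n)^2/12$. Half of this number is the relative amount by which control becomes cheaper on the polygon. The effect cannot be removed. It can, however, be made so uniform along the boundary that one constant compensates for it.

Some ingredients are known. The factor $1/12$ is the classical quantization error [2]. Oscillating boundaries are known to produce a length factor in boundary terms [1], and conformal maps were used in [4] to realize prescribed factors in the limit. Matching Taylor coefficients of a convex map by a Schwarz–Christoffel map is an instance of the trigonometric moment problem, solved by Szegő quadrature [9]. In our problem the Taylor coefficients and the moments of a boundary weight must be matched exactly and simultaneously, with a limited number of sides. For the first Dirichlet eigenvalue of the disc, the expansion in [11] shows that rescaling a regular polygon improves the order. A recent account of geometric errors for straight-sided meshes is [3]. For boundary control problems, we know of no earlier lower bound valid for all polygons and no polygonal approximation of order higher than two.

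As in [6], the equations are not discretized. Our polygons come from a fixed point theorem, and we do not discuss their computation. The borderline value $\lambda=\pi^2/6$ is not treated.

## 2. Neumann and Dirichlet control problems.

The first hypothesis is in force throughout.

**(H1)** $\Omega\subset\mathbb R^2=\mathbb C$ is a bounded convex domain containing $0$. Its boundary $\Gamma$ is of class $C^\infty$ and has positive curvature. The number $N$ is positive.

Until section 6 we also use the next hypothesis, which is that of [6] together with a support condition.

**(H2)** The Carathéodory functions $a(x,y)$ and $L(x,y)$ vanish for $x$ outside a compact set $E\subset\Omega$, with $a(\cdot,0)\in L^\infty$ and $L(\cdot,0)\in L^1$. They are of class $C^2$ in $y$. For $y$ in bounded sets and uniformly in $x$, their first and second $y$-derivatives are bounded and Lipschitz in $y$. We have $\partial_ya\ge0$. In the Neumann case, $\partial_ya\ge\Lambda>0$ for all $y$ and all $x$ in some set of positive measure.

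Let $\Pi$ be either $\Omega$ or an open simple polygon containing $E\cup\{0\}$, and let $N'>0$. We consider
$$(\mathrm P_{\Pi,N'})\qquad \min_{u\in L^2(\partial\Pi)}\ \int_\Pi L(x,y_u)\,dx+\frac{N'}2\int_{\partial\Pi}u^2\,d\sigma,$$
where
$$-\Delta y_u+a(x,y_u)=0\ \text{ in }\Pi,\qquad \partial_\nu y_u=u\ \text{ or }\ y_u=u\ \text{ on }\partial\Pi. \tag{2.1}$$
We set $\varepsilon=1$ in the Neumann case and $\varepsilon=-1$ in the Dirichlet case. The original problem $(\mathrm P_{\Omega,N})$ is called (P), and its cost is $J$.

Let $F_\Pi$ be the conformal map of the unit disc $\mathbb D$ onto $\Pi$ with $F_\Pi(0)=0$ and $F_\Pi'(0)>0$, and let $\phi_\Pi=F_\Pi^{-1}$. Subscripts are omitted for (P). We identify $\partial\mathbb D$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$ and denote the Hardy spaces by $\mathcal H^p$; see [8] and [12] for the function theory used below. The map $F$ is a smooth diffeomorphism up to the boundary. For a polygon, the Schwarz–Christoffel formula shows that $F'_\Pi$ and $1/F_\Pi'$ belong to $\mathcal H^1$. Put
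$$\vartheta(\theta)=\theta+\operatorname{Im}\log F'(e^{i\theta}),\qquad W(\theta)=|F'(e^{i\theta})|^\varepsilon .$$
Then $e^{i\vartheta}$ is the outward normal of $\Gamma$, and $\vartheta'>0$ by (H1).

We introduce on $\mathbb T$ a measure and a new control variable:
$$dm_\Pi=\frac{|F_\Pi'|^\varepsilon}{N'}\,d\theta,\qquad v=N'\,|F_\Pi'|^{(1-\varepsilon)/2}\,u\circ F_\Pi . \tag{2.2}$$
The Tikhonov term becomes $\frac12\int v^2dm_\Pi$. The boundary datum of $y_u\circ F_\Pi$, regarded as a measure, is $v\,dm_\Pi$.

Let $k(\zeta,\theta)$ be the Poisson kernel of $\mathbb D$ if $\varepsilon=-1$, and $-\frac1\pi\log|\zeta-e^{i\theta}|$ if $\varepsilon=1$. Define
$$\begin{aligned}S_\Pi v(x)&=\int_{\mathbb T}k(\phi_\Pi(x),\theta)\,v\,dm_\Pi,\\ G_\Pi(x,x')&=-\frac1{2\pi}\Big(\log|\phi_\Pi(x)-\phi_\Pi(x')|+\varepsilon\log\big|1-\phi_\Pi(x)\overline{\phi_\Pi(x')}\big|\Big).\end{aligned} \tag{2.3}$$
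We also write $G_\Pi$ for the integral operator with this kernel. Equation (2.1) is equivalent to
$$\begin{cases}y+G_\Pi a(\cdot,y)=S_\Pi v&\text{if }\varepsilon=-1,\\[2pt] y-y_0+G_\Pi a(\cdot,y)=S_\Pi v,\quad\int_Ea(x,y)\,dx=\int v\,dm_\Pi&\text{if }\varepsilon=1,\end{cases} \tag{2.4}$$
where $y_0\in\mathbb R$ is an additional unknown. In the Dirichlet case $S_\Pi v$ is the integral of $u$ against harmonic measure, and this is the meaning given to the boundary condition. Since $S_\Pi v$ is bounded on $E$, the usual monotonicity argument gives a unique state. It suffices to solve (2.4) in $C(E)$, because the same formula then extends $y$ to $\Pi$.

Thus $\Pi$ and $N'$ enter the control problem only through $\phi_\Pi|_E$ and $m_\Pi$.

## 3. Lower bounds for arbitrary polygons.

In this section we take the linear-quadratic data
$$a(x,y)=1_E(x)\,(y-f(x)),\qquad L(x,y)=\tfrac12 1_E(x)\,(y-y_d(x))^2 . \tag{3.1}$$
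Let $\bar y_\Pi$ and $V_\Pi$ be the optimal state and value of $(\mathrm P_{\Pi,N'})$. We define
$$\mathcal E^y(\Pi,N')=\sup\|\bar y_\Pi-\bar y\|_{L^2(E)},\qquad \mathcal E^J(\Pi,N')=\sup|V_\Pi-V|.$$
The suprema are over $f$ and $y_d$ in the unit ball of $L^2(E)$. By density, they are unchanged if only bounded functions are allowed.

**THEOREM 3.1.** *Assume that $\Gamma$ is analytic. There is $r\in(0,1)$, depending only on $\Omega$, such that the following holds for $E=F(r\overline{\mathbb D})$ and both boundary conditions. For every $\lambda<\pi^2/6$ there are $c>0$ and $n_0$ such that*
$$\min\{\mathcal E^y(\Pi,N'),\ \mathcal E^J(\Pi,N')\}\ge c\,n^{-2} \tag{3.2}$$
*whenever $n\ge n_0$, $\Pi\supset E$ is a simple polygon with at most $n$ sides, and $0<N'\le N(1+\lambda n^{-2})$.*

*Proof.* The functions $\vartheta'$ and $T=(\vartheta'/W)^{1/2}$ are real analytic. Hence their Fourier coefficients are $O(r_*^{|j|})$ for some $r_*<1$. We fix $r_*<r_0<r<1$.

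If the theorem fails, there are admissible pairs $(\Pi,N')$ for which the left-hand side $\eta$ of (3.2) is $o(n^{-2})$ along a sequence $n\to\infty$. The constants below do not depend on the member of this sequence.

*Step 1. Comparison of the solution operators.* On $E$ the state has the form $R_\Pi f+B_\Pi v$, where $R_\Pi$ acts in $L^2(E)$ and $B_\Pi:L^2(m_\Pi)\to L^2(E)$. With $\Xi_\Pi=B_\Pi B_\Pi^*$ we have
$$\bar y_\Pi-y_d=(I+\Xi_\Pi)^{-1}(R_\Pi f-y_d),\qquad V_\Pi=\tfrac12\big(\bar y_\Pi-y_d,\ R_\Pi f-y_d\big).$$
Therefore $(I+\Xi_\Pi)^{-1}$ and $(I+\Xi_\Pi)^{-1}R_\Pi$ differ from their counterparts for (P) by $O(\eta)$ in norm. This is immediate if $\eta=\mathcal E^y$, and follows by polarization if $\eta=\mathcal E^J$. A Neumann series gives
$$\|\Xi_\Pi-\Xi\|+\|R_\Pi-R\|\le C\eta. \tag{3.3}$$

*Step 2. Comparison of the conformal maps.* Let $\chi$ be a smooth radial function of integral one, supported in a disc about $0$ inside $E$. Put $\psi=\frac12(\partial_1-i\partial_2)\chi$ and $z_\Pi=G_\Pi\psi$. Since $\int\psi=0$, the function $z_\Pi$ satisfies the homogeneous boundary condition. Thus $z_\Pi=R_\Pi(\psi+z_\Pi)$ on $E$, and
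$$(I-R_\Pi)(z_\Pi-z)=(R_\Pi-R)(\psi+z).$$
The operator $R$ is compact. The kernel of $I-R$ is trivial in the Dirichlet case. In the Neumann case it consists of the constants, which $I-R_\Pi$ also annihilates. By (3.3), $z_\Pi-z$ is therefore within $C\eta$ of a constant in $L^2(E)$.

The kernel $G_\Pi-G$ is harmonic in each variable. The mean value property and (2.3) give
$$-4\pi(z_\Pi-z)=\Big(\frac{\phi_\Pi'(0)}{\phi_\Pi}-\frac{\phi'(0)}{\phi}\Big)+\varepsilon\,\overline{\big(\phi_\Pi'(0)\phi_\Pi-\phi'(0)\phi\big)} .$$
The first term is holomorphic, because the poles cancel. The second is antiholomorphic and vanishes at $0$. After composition with $F$, it is orthogonal in $L^2(r\mathbb D)$ to all holomorphic functions. Hence
$$\|\phi_\Pi'(0)\phi_\Pi-\phi'(0)\phi\|_{L^2(E)}\le C\eta.$$
Evaluating the derivative at $0$, we get $|\phi_\Pi'(0)-\phi'(0)|\le C\eta$, and so
$$\|\phi_\Pi-\phi\|_{L^2(E)}\le C\eta. \tag{3.4}$$
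By Cauchy's estimates and Rouché's theorem,
$$\phi_\Pi\circ F-\mathrm{id}=O(\eta),\qquad F_\Pi-F=O(\eta)\qquad\text{in }C^1\text{ on compact subsets of }r\mathbb D. \tag{3.5}$$

*Step 3. A nonnegative defect.* Let $\omega=(F_\Pi'/F')^\varepsilon\in\mathcal H^1$. By (3.5), the $j$th Taylor coefficient of $\omega-1$ is $O(\eta r_0^{-j})$. Since $r_*<r_0$, Parseval's formula yields
$$\int_{\mathbb T}\omega\,d\vartheta=2\pi+O(\eta). \tag{3.6}$$

Next let $Z\in C^\infty(\overline{\mathbb D})$ be a real function given, for $\zeta=e^{t+i\theta}$ with $r_0\le|\zeta|\le1$, by
$$Z=\sum_j\hat T(j)\cosh(jt)\,e^{ij\theta}\ \ (\varepsilon=1),\qquad Z=\sum_j\hat T(j)\frac{\sinh(jt)}j\,e^{ij\theta}\ \ (\varepsilon=-1),$$
where the quotient means $t$ for $j=0$. This function is harmonic in the annulus and satisfies the homogeneous boundary condition. Its other Cauchy datum is $T$. Set
$$f_\Pi=-\Delta(Z\circ\phi_\Pi)+1_E\,Z\circ\phi_\Pi .$$
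By (3.4) and (3.5), $f_\Pi$ is supported in $E$ and $\|f_\Pi-f_\Omega\|_{L^2(E)}\le C\eta$. Green's formula in $\mathbb D$ gives $(f_\Pi,B_\Pi v)=\varepsilon\int Tv\,dm_\Pi$. Consequently
$$(\Xi_\Pi f_\Pi,f_\Pi)=\int T^2dm_\Pi=\frac1{N'}\int|\omega|\,d\vartheta,\qquad (\Xi f_\Omega,f_\Omega)=\frac{2\pi}N .$$
By (3.3) these numbers differ by $O(\eta)$. Together with (3.6), this proves
$$\int_{\mathbb T}(|\omega|-\operatorname{Re}\omega)\,d\vartheta\le2\pi\lambda n^{-2}+C\eta. \tag{3.7}$$

*Step 4. Counting the normals.* We have $|\omega|-\operatorname{Re}\omega=2(\operatorname{Im}\sqrt\omega)^2$, where $\sqrt\omega\in\mathcal H^2$ is positive at $0$ and $\sqrt{\omega(0)}\to1$. By (3.7), $\operatorname{Im}\sqrt\omega\to0$ in $L^2(\mathbb T)$. Parseval's formula then gives $\sqrt\omega\to1$ in $L^2(\mathbb T)$. Thus, for fixed $b\in(0,1)$ and large $n$, the set $\{|\omega|\ge b\}$ has $d\vartheta$-measure at least $2\pi b$.

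Let $\Sigma\subset\mathbb T$ be the set of normal angles of the sides of $\Pi$. Almost everywhere, $\varepsilon\arg\omega$ is the difference between a point of $\Sigma$ and $\vartheta$. Hence
$$|\omega|-\operatorname{Re}\omega\ge|\omega|\,\big(1-\cos\operatorname{dist}(\vartheta,\Sigma)\big).$$
The set $\{\operatorname{dist}(\vartheta,\Sigma)\le t\}$ has $d\vartheta$-measure at most $2nt$. By rearrangement,
$$\int_{\mathbb T}(|\omega|-\operatorname{Re}\omega)\,d\vartheta\ge2nb\int_0^{\pi b/n}(1-\cos t)\,dt=\frac{\pi^3b^4}{3n^2}+O(n^{-4}).$$
Comparing with (3.7) and letting $b\to1$, we obtain $\lambda\ge\pi^2/6$, a contradiction. ∎

## 4. Control problem $(\mathrm P_n)$.

We now construct the polygons that break the barrier. Let $\mathcal T_K$ be the space of real trigonometric polynomials of degree at most $K$, and write $\|T\|_1=\int|T|\,d\theta$.

**THEOREM 4.1.** *Let $\lambda>\pi^2/6$ and $\varepsilon=\pm1$. There are $\delta,C>0$ such that, for every large $n$, some convex polygon $\Omega_n\ni0$ with at most $n$ sides has the following properties. Write $F_n=F_{\Omega_n}$ and $K=\lfloor\delta n\rfloor$. Then*
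$$F_n'-F'=O(\zeta^{2K+1})\ \text{ at }0,\qquad\|F_n'-F'\|_{\mathcal H^2}\le\frac Cn,\qquad\|F_n'\|_{\mathcal H^8}\le C, \tag{4.1}$$
$$\int_{\mathbb T}T\,|F_n'|^\varepsilon\,d\theta=\gamma_n\int_{\mathbb T}T\,|F'|^\varepsilon\,d\theta\qquad\forall\,T\in\mathcal T_K. \tag{4.2}$$

*Proof. Step 1. A family of polygons.* The function $d(\tau)=(\tau^3+(1-\tau)^3)/24$ decreases from $1/24$ to $1/96$ on $[0,\frac12]$. Since $\lambda>\pi^2/6$, we can fix $\mu\in(0,\frac12]$ with
$$\frac1{96}<\frac{\lambda\mu^2}{4\pi^2}<\frac1{24}.$$
Put $M=\lfloor\mu n\rfloor$ and $\ell=2\pi/M$. Let $\rho\in(0,\frac18)$ be small and $n$ large. For each $(p,q)\in[-\rho,\rho]^M\times[-\rho,\rho]^M$ we can then define $\tau_j\in(0,\frac12)$ by
$$d(\tau_j)=\lambda(n\ell)^{-2}+q_j,\qquad 1\le j\le M.$$

Split $I_j=[(j-1)\ell,j\ell)$ into consecutive intervals of lengths $\tau_j\ell$ and $(1-\tau_j)\ell$. On each of the two, let $Q$ equal its midpoint plus $p_j\ell$. Extend $Q$ by $Q(t+2\pi)=Q(t)+2\pi$. This step function has $2M\le n$ jumps $\kappa_i$ per period. They lie between $(\frac14-2\rho)\ell$ and $\ell$, and their sum is $2\pi$.

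Define
$$s=Q\circ\vartheta-\vartheta,\qquad w(\zeta)=\frac i{2\pi}\int_{\mathbb T}\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}\,s(\theta)\,d\theta,\qquad F_n(\zeta)=\int_0^\zeta F'e^{w}.$$
The bounded harmonic function $\operatorname{Im}\log F_n'$ has boundary values $Q(\vartheta(\theta))-\theta$. Therefore
$$F_n'(\zeta)=F_n'(0)\prod_i(1-\zeta\bar\zeta_i)^{-\kappa_i/\pi},$$
where the $\zeta_i\in\partial\mathbb D$ are the jump points. This is the Schwarz–Christoffel map onto a convex polygon with exterior angles $\kappa_i$.

We have $|\operatorname{Im}w|\le\|s\|_\infty\le\ell$ and $\operatorname{Re}w(0)=0$. The mean value property of $\operatorname{Re}e^{\pm tw}$ gives $\|e^{\pm w}\|_{\mathcal H^t}^t\le1/\cos(t\ell)$ for $t\ell<\pi/2$. Taking $t=8$, and $t=2$ together with Parseval's formula, we find
$$\|e^{\pm w}\|_{\mathcal H^8}\le C,\qquad\|e^{\pm w}-1\|_{\mathcal H^2}\le C/n. \tag{4.3}$$
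On the arc $A_j=\vartheta^{-1}(I_j)$, direct integration gives
$$\frac1\ell\int_{A_j}\frac s\ell\,d\vartheta=p_j,\qquad\frac1\ell\int_{A_j}\frac1{\ell^2}\Big(\frac{s^2}2-\frac\lambda{n^2}\Big)d\vartheta=q_j+\frac{p_j^2}2. \tag{4.4}$$

*Step 2. The equations for $(p,q)$.* Let $\omega=e^{\varepsilon w}$, and let $W_K\in\mathcal T_K$ be the partial Fourier sum of $W$. We shall solve
$$\ell^{-1}\int sT\,d\theta=0\qquad\forall\,T\in\mathcal T_{2K}, \tag{4.5}$$
$$\ell^{-2}\int\Big[\Big(|\omega|(1-\cos s)-\frac\lambda{n^2}\Big)W+(W-W_K)\operatorname{Re}(\omega-1)\Big]T\,d\theta=0\qquad\forall\,T\in\mathcal T_K. \tag{4.6}$$
This is enough. Indeed, (4.5) gives $w=O(\zeta^{2K+1})$, so $F_n'(0)>0$ and (4.1) follows from (4.3). It also gives $\int W_KT\operatorname{Re}(\omega-1)\,d\theta=0$ for $T\in\mathcal T_K$. Since
$$|F_n'|^\varepsilon=W|\omega|=W\big[1+\operatorname{Re}(\omega-1)+|\omega|(1-\cos s)\big],$$
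equation (4.6) then becomes (4.2).

In the rest of the proof, $C$ and $c_0$ are independent of $\rho$, $\delta$, and $n$. For $T\in\mathcal T_{2K}$, the inequalities of Bernstein and Nikolskii read
$$\|T'\|_1\le2K\|T\|_1,\qquad\|T\|_{L^2}\le C\sqrt K\,\|T\|_1 .$$
Let $V\in\{1,W\}$. If $\chi$ has zero $d\vartheta$-mean on every $A_j$, then
$$\Big|\int\chi VT\,d\theta\Big|\le\ell\,\|\chi\|_\infty\big\|(VT/\vartheta')'\big\|_1\le C\delta\|\chi\|_\infty\|T\|_1. \tag{4.7}$$

We identify $p$ and $q$ with functions constant on each $A_j$. Write the left-hand sides of (4.5) and (4.6) as
$$\int pT\,d\theta+\mathcal R_1(p,q)T\qquad\text{and}\qquad\int qWT\,d\theta+\mathcal R_2(p,q)T.$$
By (4.3), replacing $|\omega|(1-\cos s)$ with $s^2/2$ changes (4.6) by at most
$$Cn^{-1}\|T\|_{L^2}+Cn^{-2}\|T\|_1=o(1)\|T\|_1.$$
The term containing $W-W_K$ is at most $Cn\|W-W_K\|_\infty\|T\|_{L^2}=o(1)\|T\|_1$, because $W$ is smooth. Now (4.4) and (4.7) give, uniformly in $(p,q)$,
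$$|\mathcal R_1T|\le C\delta\|T\|_1,\qquad|\mathcal R_2T|\le\big(C\delta+C\rho^2+o(1)\big)\|T\|_1. \tag{4.8}$$

For fixed $n$, both functionals depend continuously on $(p,q)$. Indeed, $s$ and $w$ vary continuously in $L^2(\mathbb T)$, and then $\omega$ varies continuously in $L^1(\mathbb T)$ by (4.3).

*Step 3. Solution of the equations.* We have $|A_j|\le C/n$. Thus, for small $\delta$ and $T\in\mathcal T_{2K}$,
$$\sum_j\Big|\int_{A_j}VT\,d\theta\Big|\ge\|VT\|_1-\max_j|A_j|\,\|(VT)'\|_1\ge c_0\|T\|_1$$
with $c_0>0$. By the Hahn–Banach theorem, every linear functional on $\mathcal T_{2K}$ or $\mathcal T_K$ bounded by $c_0\rho\|T\|_1$ has the form
$$T\mapsto\sum_jx_j\int_{A_j}VT\,d\theta,\qquad |x_j|\le\rho.$$
Choose first $\rho$ and then $\delta$ so small that both factors in (4.8) are at most $c_0\rho$ for large $n$.

Assign to $(p,q)$ the set of all $(p',q')\in[-\rho,\rho]^{2M}$ such that
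$$\int p'T\,d\theta=-\mathcal R_1(p,q)T\ \text{ on }\mathcal T_{2K},\qquad\int q'WT\,d\theta=-\mathcal R_2(p,q)T\ \text{ on }\mathcal T_K .$$
These sets are nonempty and convex, and the correspondence has closed graph. Kakutani's theorem provides a fixed point, which solves (4.5) and (4.6). ∎

We denote the problem $(\mathrm P_{\Omega_n,\gamma_nN})$ by $(\mathrm P_n)$ and give the subscript $n$ to the objects associated with it. Identity (4.2) says that
$$\int T\,dm_n=\int T\,dm\qquad\forall\,T\in\mathcal T_K. \tag{4.9}$$
Controls will be compared through the homeomorphism $g_n=F\circ F_n^{-1}:\partial\Omega_n\to\Gamma$.

*Remark* 4.2. For the unit disc the constant $\pi^2/6$ can be seen explicitly. The regular polygon with $F_n'=(1-\zeta^n)^{-2/n}$ satisfies (4.2) for $K=n-1$ if $\gamma_n$ is replaced with the mean of $|F_n'|^\varepsilon$. In terms of Euler's gamma function, this mean is
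$$\frac{\Gamma(1-2\varepsilon/n)}{\Gamma(1-\varepsilon/n)^2}=1+\frac{\pi^2}{6n^2}+O(n^{-3}).$$

## 5. Error estimates for interior data.

From now on $\Omega_n$ is the polygon of Theorem 4.1. We put $j_n=1$ in the Neumann case. In the Dirichlet case, $j_n=|F_n'/F'|\circ\phi$ is the arclength Jacobian of $g_n^{-1}$.

**THEOREM 5.1.** *Assume* (H1), (H2), *and $\lambda>\pi^2/6$. In each of the following statements, $C$ and $c$ are positive constants independent of $n$, and $n$ is large.*

(i) *If $L(x,y)\ge\psi_L(x)$ for some $\psi_L\in L^1(\Omega)$, then $|\inf(\mathrm P_n)-\inf(\mathrm P)|\le Ce^{-cn}$.*

(ii) *Let $\bar u$ be a local solution of* (P) *with $J''(\bar u)u^2>0$ for all $u\in L^2(\Gamma)\setminus\{0\}$. Then $(\mathrm P_n)$ has a strict local solution $\bar u_n$ such that*
$$\|\bar u-\gamma_nj_n\,\bar u_n\circ g_n^{-1}\|_{L^\infty(\Gamma)}+\|\bar y-\bar y_n\|_{C(E)}+|J(\bar u)-J_n(\bar u_n)|\le Ce^{-cn}, \tag{5.1}$$
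*where $\bar y$ and $\bar y_n$ are the associated states.*

*Proof.* Enlarging $E$, we may suppose that $E=F(r\overline{\mathbb D})$ for some $r<1$.

*Step 1. A common control space.* By (4.1), $F_n-F$ is exponentially small on each compact subset of $\mathbb D$. By Rouché's theorem, $E\subset\Omega_n$ for large $n$, and $\phi_n\circ F-\mathrm{id}$ is exponentially small in $C^1(r\overline{\mathbb D})$. From (2.3) we obtain
$$\sup_{E\times E}|G_n-G|+\sup_{x\in E,\ \theta\in\mathbb T}|k(\phi_n(x),\theta)-k(\phi(x),\theta)|\le Ce^{-cn}. \tag{5.2}$$

By (4.9), the scalar products of $L^2(m)$ and $L^2(m_n)$ agree on $\mathcal T_{\lfloor K/2\rfloor}$. The orthogonal complement of this subspace is separable and infinite dimensional in both spaces. Hence there is a unitary map $U_n:L^2(m)\to L^2(m_n)$ that fixes every element of $\mathcal T_{\lfloor K/2\rfloor}$.

For $x\in E$, the function $k(\phi(x),\cdot)$ is uniformly within $Cr^{K/2}$ of an element of that subspace. Since
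$$S_nU_nv(x)=\int U_n^{-1}\big[k(\phi_n(x),\cdot)\big]\,v\,dm,$$
it follows that
$$\|S_nU_n-S\|_{L^2(m)\to C(E)}\le Ce^{-cn},\qquad\int U_nv\,dm_n=\int v\,dm. \tag{5.3}$$

*Step 2. Perturbation of the state equation.* Let $X=C(E)$ in the Dirichlet case and $X=C(E)\times\mathbb R$ in the Neumann case. We write (2.4) as
$$\mathcal A(\mathbf y,G_\Pi)=\mathbf S_\Pi v\quad\text{in }X.$$
In the Neumann case $\mathbf y=(y,y_0)$ and $\mathbf S_\Pi v=(S_\Pi v,\int v\,dm_\Pi)$. By (H2), the map $\mathcal A$ is of class $C^2$ on $X\times\mathcal L(L^\infty(E),C(E))$.

The derivative $\partial_{\mathbf y}\mathcal A(\mathbf y,G)$ is a compact perturbation of the identity. An element of its kernel yields a solution of $-\Delta z+\partial_ya(x,y)z=0$ with homogeneous boundary condition, so it vanishes. The derivative is therefore invertible.

Near any point $(\mathbf Sv,G)$, the implicit function theorem gives a $C^2$ solution $\mathbf y(\xi,\tilde G)$ of $\mathcal A(\mathbf y,\tilde G)=\xi$. Put
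$$\mathcal I(\xi,\tilde G)=\int_EL\big(x,y(\xi,\tilde G)\big)dx,\qquad\mathcal J(v,\tilde{\mathbf S},\tilde G)=\mathcal I(\tilde{\mathbf S}v,\tilde G)+\tfrac12\|v\|^2_{L^2(m)} .$$
By uniqueness of the states, $\mathcal J(v,\mathbf S,G)$ is the cost of $v$ in (P), and $\mathcal J(v,\mathbf S_nU_n,G_n)$ is the cost of $U_nv$ in $(\mathrm P_n)$.

Since $\mathbf S$ is compact, finitely many of these neighborhoods cover the image of any ball of $L^2(m)$. By (5.2) and (5.3), the two costs differ by $O(e^{-cn})$ uniformly on that ball. Under the hypothesis of (i), comparison with $v=0$ shows that both infima can be taken over one fixed ball. This proves (i).

*Step 3. Local solutions.* Let $\bar v$ correspond to $\bar u$. The Hessian $\partial_v^2\mathcal J(\bar v,\mathbf S,G)$ is positive and is a compact perturbation of the identity, so it is coercive. We apply the implicit function theorem to $\partial_v\mathcal J=0$. It gives a strict local minimizer $v_n$ of $\mathcal J(\cdot,\mathbf S_nU_n,G_n)$ with $\|v_n-\bar v\|_{L^2(m)}\le Ce^{-cn}$. Then $\bar v_n=U_nv_n$ defines a strict local solution of $(\mathrm P_n)$, and the estimates for the states and the costs follow.

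Finally, the first order conditions read
$$\bar v=-\mathbf S^*\partial_\xi\mathcal I(\mathbf S\bar v,G),\qquad\bar v_n=-\mathbf S_n^*\partial_\xi\mathcal I(\mathbf S_n\bar v_n,G_n).$$
The two functionals $\partial_\xi\mathcal I$ differ by $O(e^{-cn})$ in $X^*$. The operator $\mathbf S_\Pi^*$ integrates $k(\phi_\Pi(x),\theta)$ against a measure on $E$, and adds a constant in the Neumann case. It does not involve $m_\Pi$. Hence (5.2) gives $\|\bar v_n-\bar v\|_{L^\infty(\mathbb T)}\le Ce^{-cn}$. By (2.2), this is the remaining part of (5.1). ∎

Combining this with section 3, we obtain the threshold.

**COROLLARY 5.2.** *Let $\Gamma$ be analytic, let $E$ be as in Theorem* 3.1, *and let $\mathcal E$ be either $\mathcal E^y$ or $\mathcal E^J$. Denote by $e_n(\lambda)$ the infimum of $\mathcal E(\Pi,N(1+\lambda n^{-2}))$ over all simple polygons $\Pi\supset E$ with at most $n$ sides. Then, for large $n$ and with positive constants depending on $\lambda$,*
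$$cn^{-2}\le e_n(\lambda)\le Cn^{-2}\quad\text{if }\lambda<\frac{\pi^2}6,\qquad\quad e_n(\lambda)\le Ce^{-cn}\quad\text{if }\lambda>\frac{\pi^2}6 .$$

*Proof.* The lower bound is Theorem 3.1. For the data (3.1), equation (2.4) is linear, and its operator is also invertible with $L^2(E)$ in place of $C(E)$. If $\lambda>\pi^2/6$, then (5.2) and (5.3) give
$$\|R_n-R\|+\|B_nU_n-B\|\le Ce^{-cn}.$$
Hence $\|\Xi_n-\Xi\|\le Ce^{-cn}$, and the formulas in Step 1 of the proof of Theorem 3.1 yield the exponential bound.

If $\lambda<\pi^2/6$, we use the polygons constructed for $\lambda=2$. Changing the Tikhonov parameter to $N(1+\lambda n^{-2})$ leaves $R_n$ unchanged and multiplies $\Xi_n$ by $1+O(n^{-2})$. ∎

## 6. Error estimates for data up to the boundary.

Some restriction on the data is necessary in Theorem 5.1. Take a smooth $L=\psi(x)$ that is negative in $\Omega$, positive outside $\overline\Omega$, and comparable in modulus to $\min\{1,\operatorname{dist}(x,\Gamma)\}$. The error in the optimal value is then
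$$\int_{\Pi\triangle\Omega}|\psi|\,dx\ge c\min\{1,|\Pi\triangle\Omega|^2\}.$$
Convex polygons with $n$ sides satisfy $|\Pi\triangle\Omega|\ge cn^{-2}$ [10], so this error is at least $cn^{-4}$.

Nevertheless, the polygons $\Omega_n$ give an order higher than two for the constrained Neumann problem of [6] with smooth data. We take $\varepsilon=1$ and replace (H2) with the following hypothesis.

**(H3)** $a,L\in C^\infty(\mathbb R^2\times\mathbb R)$ and $\partial_ya\ge0$. For $x$ in some disc inside $\Omega$ and all $y$, we have $\partial_ya\ge\Lambda>0$. The bounds $\alpha<\beta$ are finite.

Let (NP) be problem (P) with the constraint $\alpha\le u\le\beta$. Let $(\mathrm{NP}_n)$ be problem $(\mathrm P_n)$ with the constraint $\alpha\le\gamma_nu\le\beta$. For a local solution $\bar u$ of (NP), the critical cone $C_{\bar u}$ consists of those $u\in L^2(\Gamma)$ with $J'(\bar u)u=0$ that are nonnegative where $\bar u=\alpha$ and nonpositive where $\bar u=\beta$.

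**THEOREM 6.1.** *Assume* (H1), (H3), *and $\lambda>\pi^2/6$. Let $\bar u$ be a local solution of* (NP) *such that*
$$J''(\bar u)u^2>0\qquad\forall\,u\in C_{\bar u}\setminus\{0\}. \tag{6.1}$$
*Then, for large $n$, problem $(\mathrm{NP}_n)$ has a local solution $\bar u_n$ with*
$$\|\bar u-\gamma_n\bar u_n\circ g_n^{-1}\|_{L^2(\Gamma)}+\|\bar y\circ F-\bar y_n\circ F_n\|_{L^2(\mathbb D)}\le Cn^{-5/2}. \tag{6.2}$$

In the variable (2.2), both problems have the admissible set $\mathcal V=\{v: N\alpha\le v\le N\beta\}$. We keep the names $J$ and $J_n$ for the costs. For $v\in\mathcal V$, the state and adjoint state of $(\mathrm{NP}_n)$, transported to $\mathbb D$, solve
$$\begin{aligned}-\Delta Y_n+|F_n'|^2a(F_n,Y_n)&=0,&\qquad\partial_\nu Y_n\,d\theta&=v\,dm_n,\\ -\Delta\Phi_n+|F_n'|^2\partial_ya(F_n,Y_n)\Phi_n&=|F_n'|^2\partial_yL(F_n,Y_n),&\partial_\nu\Phi_n&=0,\end{aligned}$$
and $J_n'(v)\tilde v=\int(v+\Phi_n)\tilde v\,dm_n$. The same formulas without subscripts hold for (NP). The proof of the theorem rests on a comparison of these functions.

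**LEMMA 6.2.** *Let $\bar v$ correspond to $\bar u$. For every $v\in\mathcal V$ and large $n$,*
$$\|Y_n-Y\|_{L^2(\mathbb D)}+\|\Phi_n-\Phi\|_{H^1(\mathbb D)}\le C\big(n^{-5/2}+n^{-1}\|v-\bar v\|_{L^2(m)}\big). \tag{6.3}$$

*Proof.* By (4.1), $|F_n'|^2$ is bounded in $L^4(\mathbb D)$ and the Neumann data are bounded in $L^2(\mathbb T)$. Standard estimates show, uniformly in $v$ and $n$, that $Y_n$ is bounded in $L^\infty(\mathbb D)$ and that $Y$ and $\Phi$ are bounded in $H^{3/2}(\mathbb D)\subset W^{1,4}(\mathbb D)$.

*Step 1. The coefficients.* We claim that, for every smooth function $b$,
$$\Big|\int_{\mathbb D}\big(|F_n'|^2b(F_n,Y,\Phi)-|F'|^2b(F,Y,\Phi)\big)z\,dx\Big|\le Cn^{-5/2}\|z\|_{H^1(\mathbb D)}. \tag{6.4}$$
Let $D=F_n-F$. By (4.1), $D$ is uniformly bounded, and $D$ and $D'$ contain only angular frequencies greater than $2K$. Their norms are $O(n^{-3/2})$ in $L^2(\mathbb D)$. They are $O(n^{-1})$ in $L^4(\mathbb D)$, by the embedding $\mathcal H^2\subset L^4(\mathbb D)$.

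The factor multiplying $z$ in (6.4) equals
$$\operatorname{Re}(b_1D'+b_2D)+O(|D'|^2+|D|^2),$$
with $b_1$ and $b_2$ bounded in $W^{1,4}(\mathbb D)$. After an integration by parts in $\theta$, the linear terms contribute at most $Cn^{-3/2}K^{-1}\|z\|_{H^1}$. By Hölder's inequality, the quadratic terms contribute at most $Cn^{-3/2}n^{-1}\|z\|_{L^4}$. This proves (6.4).

*Step 2. The boundary term.* We have $\bar v=\operatorname{Proj}_{[N\alpha,N\beta]}(-\bar\Phi)$, and $\bar\Phi\in C^2(\overline{\mathbb D})$ by the Schauder estimates. The positive part of a $C^2$ function is semiconvex, so $\bar v'$ has bounded variation. Hence the Fourier coefficients of $\bar v$ are $O(j^{-2})$.

Let $z\in H^2(\mathbb D)$, so that its trace is in $H^{3/2}(\mathbb T)$. Multiplying the partial Fourier sums of degree $\lfloor K/2\rfloor$ of $\bar v$ and $z$, we see that $\bar vz$ is within $CK^{-3/2}\|z\|_{H^2}$ of $\mathcal T_K$ in $L^2(\mathbb T)$. The density of $m_n-m$ is $O(1/n)$ in $L^2(\mathbb T)$ by (4.1), and it is orthogonal to $\mathcal T_K$ by (4.9). Writing $v=\bar v+(v-\bar v)$, we get
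$$\Big|\int vz\,d(m_n-m)\Big|\le C\big(n^{-5/2}+n^{-1}\|v-\bar v\|_{L^2(m)}\big)\|z\|_{H^2(\mathbb D)}. \tag{6.5}$$

*Step 3. Conclusion.* Put $e=Y_n-Y$ and
$$a_n=|F_n'|^2\int_0^1\partial_ya(F_n,Y+te)\,dt.$$
This coefficient is nonnegative, bounded in $L^4(\mathbb D)$, and bounded below by a positive constant on a fixed disc. Hence the solution of $-\Delta z+a_nz=e$, $\partial_\nu z=0$, satisfies $\|z\|_{H^2}\le C\|e\|_{L^2}$. Green's formula gives
$$\|e\|_{L^2}^2=\int vz\,d(m_n-m)-\int_{\mathbb D}\big(|F_n'|^2a(F_n,Y)-|F'|^2a(F,Y)\big)z\,dx .$$
By (6.4) and (6.5), $e$ satisfies the bound in (6.3).

Now let $b(x,y,\varphi)=\partial_yL(x,y)-\partial_ya(x,y)\varphi$. Then
$$\big(-\Delta+|F_n'|^2\partial_ya(F_n,Y_n)\big)(\Phi_n-\Phi)=|F_n'|^2b(F_n,Y_n,\Phi)-|F'|^2b(F,Y,\Phi).$$
Replacing $Y_n$ with $Y$ on the right produces an error $O(|F_n'|^2|e|)$, whose norm in $H^1(\mathbb D)^*$ is at most $C\|e\|_{L^2}$. The energy estimate and (6.4) complete the proof. ∎

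*Proof of Theorem* 6.1. We follow the scheme of [6, sections 5, 6, and 9]. By [6, section 3], $J$ is of class $C^2$ on $L^2$, and (6.1) implies quadratic growth of $J$ on the intersection of $\mathcal V$ with a closed $L^2$-ball about $\bar v$. Let $\bar v_n$ minimize $J_n$ on this set. By (4.1) and Lemma 6.2, $J_n\to J$ uniformly on $\mathcal V$. Hence $t_n=\|\bar v_n-\bar v\|_{L^2(m)}\to0$, and $\bar v_n$ is a local solution of $(\mathrm{NP}_n)$ for large $n$.

Let $\Phi_n$ and $\Phi$ be the two adjoint states for the control $\bar v_n$. The first order condition gives $(\bar v_n+\Phi_n)(\bar v_n-\bar v)\le0$ almost everywhere. We integrate this inequality against $m$ and use (6.3):
$$J'(\bar v_n)(\bar v_n-\bar v)\le\int(\Phi-\Phi_n)(\bar v_n-\bar v)\,dm\le C\big(n^{-5/2}+n^{-1}t_n\big)t_n. \tag{6.6}$$

Suppose that $n^{5/2}t_n\to\infty$ along a subsequence. We may assume that $w_n=(\bar v_n-\bar v)/t_n$ converges weakly to some $w$. Dividing (6.6) by $t_n^2$, we find
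$$t_n^{-1}J'(\bar v)w_n+J''(\bar v)w_n^2\le o(1).$$
The first term is nonnegative. Thus $J'(\bar v)w=0$, so $w$ is a critical direction, and $\limsup J''(\bar v)w_n^2\le0$.

The form $J''(\bar v)$ is the sum of $\|\cdot\|^2_{L^2(m)}$ and a compact form. It follows that $J''(\bar v)w^2\le0$, and (6.1) gives $w=0$. But then $J''(\bar v)w_n^2\to1$, a contradiction.

Therefore $t_n\le Cn^{-5/2}$, which is the control estimate in (6.2). The state estimate follows from (6.3) and the Lipschitz dependence of $Y$ on $v$. ∎
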